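# Why Does OVI Work? A Short Proof of Sample Efficiency in Value-Based Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Viano, Moulin, Huang, Cevher, Amortila and Foster (2026) proved that a learner who can query an expert on-policy matches the expert's return as soon as it can represent the expert's value function. The analysis of their algorithm, OVI, bounds a regret under the population distribution. It therefore needs every candidate critic to generalize against every candidate policy.

We give a short proof in which the critics never need to generalize. The likelihood of the observed labels cannot exceed one, and this forces OVI to match the expert's value on its training sample. Occam's razor, applied with one fixed test function, carries that inequality to the population. The proof covers the same algorithm, learning rate and sample complexity, including the versions for infinite and convex classes. Hoeffding's bounds are its only external input.

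## 1 Introduction

In imitation learning (IL), a learner sees an expert's actions but no rewards, and must earn nearly the expert's return. Classical guarantees assume that a known class contains the expert's policy. Viano et al. (2026) showed that, with on-policy queries, a class $\mathcal Q$ containing the expert's *value function* is enough. Their main theorem (their Theorem 3.1, extended in their Theorem F.1) states that OVI succeeds with a number of queries logarithmic in $|\mathcal Q|$.

The only proof we know of is theirs, which adapts the analysis of Moulin et al. (2025). It starts from the population gap under the true value function and passes to the sample. There it substitutes the learned critic, and then it returns to the population to apply a regret bound. The return trip is the costly step, since the critic and the policy both depend on the data. It calls for two-sided concentration over a product of two function classes.

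This paper shows that **the return trip is unnecessary.**

> *The learned critics can be eliminated while still on the sample. Only the true value function has to be evaluated on the population.*

We use this observation twice.

**Finite classes need only counting (Section 3.1).** A three-step likelihood calculation bounds the training gap on every sample. One union bound over the possible outputs then proves the main theorem, with explicit constants.

**Infinite classes need only rounding (Section 3.2).** Rounding the sum of the critics gives the covering-number bound and the faster rate for convex classes in a single argument.

The likelihood potential and the counting argument are classical tools from boosting (Blumer et al., 1987; Freund and Schapire, 1997). Our contribution is to show that they suffice for OVI. Appendix A gives fuller credit, and Appendices B and C contain the complete proof.

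## 2 Problem Setting: Imitation with a Realizable Value Function

### 2.1 Interactive Imitation

**MDPs.** Consider a Markov decision process with finite state space $\mathcal X$, a set $\mathcal A$ of $A\ge2$ actions, horizon $H$, and rewards $r_h\in[0,1]$. A policy $\pi$ consists of decision rules $\pi_h:\mathcal X\to\Delta(\mathcal A)$. Its expected return is $J^\pi$. Its state distribution at stage $h$ is $d_h^\pi$, which is determined by $\pi_1,\dots,\pi_{h-1}$. For a decision rule $p$, write $f(x,p)=\sum_a p(a\mid x)f(x,a)$.

**The learner's task.** The expert $\pi_{\mathrm E}$ is an arbitrary policy, possibly stochastic and suboptimal, with action-value function $Q^{\mathrm E}=(Q_h^{\mathrm E})_{h\le H}$. The learner may run policies and request expert actions at the states it visits. It knows a class $\mathcal Q$ of $H$-tuples of functions $\mathcal X\times\mathcal A\to[0,B]$, where $B$ is the $Q_{\max}$ of Viano et al. Let $\mathcal Q_h$ be the set of $h$-th components.

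**Assumption 2.1 (Value realizability).** $Q^{\mathrm E}\in\mathcal Q$.

This implies $J^{\pi_{\mathrm E}}\le B$, so every policy achieves any accuracy $\varepsilon\ge B$. We take $0<\varepsilon<B$ and $\delta\in(0,1)$ throughout.

### 2.2 The OVI Algorithm

**Algorithm 1 (OVI; Viano et al., 2026).** Given $\eta$, $K$ and $n$, do the following for $h=1,\dots,H$.

1. Draw $n$ independent pairs $x_i\sim d_h^{\pi_{\mathrm{out}}}$, $a_i\sim\pi_{\mathrm E,h}(\cdot\mid x_i)$, and set
$$\widehat L_h(p,f)=\frac1n\sum_{i=1}^n\big(f(x_i,a_i)-f(x_i,p)\big).$$
2. Start from the uniform rule $\pi_h^1$. For $k=1,\dots,K$, take
$$Q_h^k\in\operatorname*{arg\,max}_{f\in\mathcal Q_h}\widehat L_h(\pi_h^k,f),\qquad \pi_h^{k+1}(a\mid x)\propto\pi_h^k(a\mid x)\,e^{\eta Q_h^k(x,a)}.$$
3. Set $\pi_{\mathrm{out},h}=\frac1K\sum_{k=1}^K\pi_h^k$.

The algorithm makes $Hn$ expert queries. We call the functions $Q_h^k$ *critics*. As in the original theorem, the maximizers are assumed to exist. Ties may be broken arbitrarily.

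## 3 Likelihood and Counting Suffice for Value-Based Imitation

We treat finite classes in Section 3.1 and general classes in Section 3.2. Section 3.3 compares the argument with the original one.

### 3.1 Finite Classes

**Proof design.** We follow one quantity and its empirical version:
$$G_h(p)=\mathbb E_{x\sim d_h^{\pi_{\mathrm{out}}}}\big[Q_h^{\mathrm E}(x,\pi_{\mathrm E,h})-Q_h^{\mathrm E}(x,p)\big],\qquad \widehat G_h(p)=\widehat L_h(p,Q_h^{\mathrm E}).$$
Both are affine in $p$, and the gaps $G_h(\pi_{\mathrm{out},h})$ sum to the suboptimality.

Up to a second-order term, update $k$ raises the average log-likelihood of the labels by at least $\eta\widehat G_h(\pi_h^k)$. The total rise is at most $\log A$, so the output has a small training gap. The output is also determined by a short sequence of critics, so it cannot overfit much.

Both theorems use any integer $K$ and the learning rate $\eta$ satisfying
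$$K\ge\frac{9H^2B^2\log A}{\varepsilon^2},\qquad \eta=\sqrt{\frac{\log A}{KB^2}}.\tag{1}$$

**Theorem 3.1 (Main theorem of Viano et al., with explicit constants).** *Suppose that Assumption 2.1 and (1) hold, that $\mathcal Q$ is finite, and that*
$$n\ge\frac{8H^2B^2}{\varepsilon^2}\Big(K\log|\mathcal Q|+\log\frac H\delta\Big).$$
*Then OVI satisfies $J^{\pi_{\mathrm E}}-J^{\pi_{\mathrm{out}}}\le\varepsilon$ with probability at least $1-\delta$. For the smallest admissible $K$ and $n$, the number of expert queries is*
$$Hn=\widetilde O\!\left(\frac{H^5B^4\log(A)\log(|\mathcal Q|/\delta)}{\varepsilon^4}\right).$$

### 3.2 Infinite and Convex Classes

An *$r$-cover* of a class is a set of functions that approximates each member to within $r$ in the supremum norm.

**Theorem 3.2 (General classes).** *Suppose that Assumption 2.1 and (1) hold, and let $r=\varepsilon/(32H\sqrt{K\log A})$. Define $M$ in either of two ways.*

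- *(a) If every $\mathcal Q_h$ has an $r$-cover of size at most $N$, let $M=KN^K$.*
- *(b) If the convex hull of every $\mathcal Q_h$ has an $r$-cover of size at most $N$, let $M=KN$.*

*If $n\ge8H^2B^2\varepsilon^{-2}\log(HM/\delta)$, then OVI satisfies $J^{\pi_{\mathrm E}}-J^{\pi_{\mathrm{out}}}\le\varepsilon$ with probability at least $1-\delta$.*

For the smallest admissible $K$ and $n$, the two query counts are
$$\text{(a)}\ \ \widetilde O\!\left(\frac{H^5B^4\log(A)\log(N/\delta)}{\varepsilon^4}\right),\qquad \text{(b)}\ \ \widetilde O\!\left(\frac{H^3B^2\log(N/\delta)}{\varepsilon^2}\right).$$
This $K$ is at most $36H^2B^2\log(A)/\varepsilon^2$, so $r\ge\varepsilon^2/(192H^2B\log A)$. The original proof uses the smaller radius with $288$ in place of $192$. Theorem 3.2 therefore contains both parts of Theorem F.1 of Viano et al., with case (b) giving their bound for convex $\mathcal Q$.

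### 3.3 What the Argument Removes

The table lists the lemmas on which the original proof rests, in their original numbering.

| Viano et al. (2026) | This proof |
|---|---|
| Decomposition into population regret and uniform estimation error (F.1) | Not needed |
| Mirror descent regret against the expert policy (E.6) | Likelihood of the observed labels (Lemma C.1) |
| Two-sided concentration over critic–policy pairs in a product metric (E.1, E.2) | One-sided Hoeffding bound for the single function $Q_h^{\mathrm E}$ |
| Two covering lemmas for the product class (E.3, E.4) | A count of outputs, or of rounded sums |
| Softmax smoothness through convex duality (E.8) | Not needed for Theorem 3.1; a ratio bound for Theorem 3.2 |
| Performance difference lemma (E.9) | Retained, and proved in Lemma B.2 |

Viano et al. note that their covering step reduces to a union bound when $\mathcal Q$ is finite. That specialization still uses the decomposition, the population regret and concentration over pairs.

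## 4 Conclusion

Why does OVI work? It matches the expert's value on every training sample, and it has few possible outputs. These two facts prove its guarantee at full strength.

The proof also locates the source of the $\varepsilon^{-4}$ rate. One factor $\varepsilon^{-2}$ comes from Hoeffding's inequality, and the other is the length of the critic sequence. We do not determine whether OVI itself needs the second factor.

## Appendix A. Additional Related Work

**Value-based imitation.** The algorithm and the rates proved here are due to Viano et al. (2026). OVI combines the stagewise training of Ross and Bagnell (2010), the moment-matching objective of Swamy et al. (2021), and the updates of Moulin et al. (2025). Counting critic sequences, and averaging them in the convex case, already occur inside the covering lemmas of Moulin et al. and Viano et al. We keep those two ideas.

Algorithms that maintain weights over the value class attain an $\varepsilon^{-2}$ rate. Examples are the method of Joshi et al. (2026) for $H=1$ and the $Q$-OVI method of Viano et al. They enumerate the class, and their analyses do not apply to OVI.

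**Boosting and multicalibration.** Lemma C.1 is the exponential-weights potential argument, run at each sample point with the observed label as comparator. Bounding training error by a potential and generalization by the number of rounds follows Freund and Schapire (1997). The counting principle is that of Blumer et al. (1987), and the likelihood view of boosting is developed by Friedman et al. (2000).

Close analogues appear in multicalibration. Dwork et al. (2023) use multiplicative updates over labels and obtain $\varepsilon^{-4}$ rates. Futami and Ishida (2026) reuse one sample by counting reachable predictors. Futami et al. (2026) pair uniform control of reachable predictors with an empirical log-loss potential. Those problems ask for accuracy against a whole class of tests, whereas imitation needs only the test $Q_h^{\mathrm E}$.

## Appendix B. Technical Tools

The first lemma is the only result we use without proof.

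**Lemma B.1 (Hoeffding, 1963).** *Let $Z$ take values in an interval of length $c$, and let $\bar Z$ be the mean of $n$ independent copies. For $\lambda,t>0$,*
$$\log\mathbb E e^{\lambda Z}\le\lambda\,\mathbb EZ+\frac{\lambda^2c^2}{8},\qquad \mathbb P\big(\mathbb EZ-\bar Z>t\big)\le e^{-2nt^2/c^2}.$$

**Lemma B.2 (Performance difference; Kakade and Langford, 2002).** $J^{\pi_{\mathrm E}}-J^{\pi_{\mathrm{out}}}=\sum_{h=1}^HG_h(\pi_{\mathrm{out},h})$.

**Proof.** Let $V_h(x)=Q_h^{\mathrm E}(x,\pi_{\mathrm E,h})$ and $V_{H+1}=0$. Along a fresh trajectory of $\pi_{\mathrm{out}}$, the Bellman equation gives $G_h(\pi_{\mathrm{out},h})=\mathbb E[V_h(x_h)-r_h-V_{h+1}(x_{h+1})]$. Sum over $h$ and use $\mathbb EV_1(x_1)=J^{\pi_{\mathrm E}}$. ∎

## Appendix C. Proofs from Section 3

Put $\gamma=\varepsilon/H$. By Lemma B.2 and a union bound over stages, it suffices to show that each stage has $G_h(\pi_{\mathrm{out},h})\le\gamma$ with probability at least $1-\delta/H$.

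Fix $h$ and condition on the earlier stages. This fixes $d_h^{\pi_{\mathrm{out}}}$ and $G_h$, and the $n$ pairs of stage $h$ are then i.i.d. Drop the subscript $h$, and write $q=Q_h^{\mathrm E}$ and $\bar\pi=\pi_{\mathrm{out},h}$.

**Lemma C.1 (OVI fits every sample).** *Under Assumption 2.1 and (1), $\widehat G(\bar\pi)\le3\gamma/8$.*

**Proof.** The update rule and the first bound of Lemma B.1 give, for all $x$ and $a$,
$$\log\frac{\pi^{k+1}(a\mid x)}{\pi^k(a\mid x)}=\eta Q^k(x,a)-\log\sum_b\pi^k(b\mid x)e^{\eta Q^k(x,b)}\ge\eta\big(Q^k(x,a)-Q^k(x,\pi^k)\big)-\frac{\eta^2B^2}{8}.$$
Let $\ell_k=\frac1n\sum_i\log\pi^k(a_i\mid x_i)$, and average this inequality over the sample. Since $Q^k$ maximizes $\widehat L(\pi^k,\cdot)$ over a class containing $q$,
$$\ell_{k+1}-\ell_k\ge\eta\,\widehat G(\pi^k)-\frac{\eta^2B^2}{8}.$$
Sum over $k$, using $\ell_1=-\log A$, $\ell_{K+1}\le0$ and $K\eta^2B^2=\log A$:
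$$\widehat G(\bar\pi)=\frac1K\sum_{k=1}^K\widehat G(\pi^k)\le\frac{9\log A}{8\eta K}=\frac{9B}{8}\sqrt{\frac{\log A}{K}}\le\frac{3\gamma}{8}.\qquad∎$$

### C.1 Proof of Theorem 3.1 (Finite Classes)

For a fixed rule $p$, the quantity $\widehat G(p)$ is an average of $n$ i.i.d. variables in $[-B,B]$ with mean $G(p)$. Lemma B.1 gives
$$\mathbb P\big(G(p)>\widehat G(p)+\gamma/2\big)\le e^{-n\gamma^2/(8B^2)}.\tag{2}$$
The output $\bar\pi$ depends on the sample only through the sequence $(Q^1,\dots,Q^K)$. It therefore belongs to a list of at most $|\mathcal Q|^K$ rules that is fixed before sampling. Apply (2) to each rule on the list. Except with probability $|\mathcal Q|^Ke^{-n\gamma^2/(8B^2)}\le\delta/H$, we get
$$G(\bar\pi)\le\widehat G(\bar\pi)+\gamma/2\le\gamma,$$
where the last step is Lemma C.1. ∎

### C.2 Proof of Theorem 3.2 (Infinite and Convex Classes)

For a function $S$, define the rule $p_S(a\mid x)\propto e^{\eta S(x,a)}$. Then $\pi^k=p_{S_k}$, where $S_k=Q^1+\dots+Q^{k-1}$. Fix an $r$-cover before sampling.

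**Rounding the sums.** In case (a), round each summand of $S_k$ to the cover. In case (b), round the average of the summands and multiply by $k-1$. Leave $S_1=0$ unchanged. In both cases we obtain a function $S_k'$ with $\|S_k-S_k'\|_\infty\le Kr$. All possible values of $S_1',\dots,S_K'$ lie in one fixed list of at most $M$ functions.

**The cost of rounding.** Let $p=p_{S_k'}$. Rounding changes the numerator and the normalizer of the softmax by a factor of at most $e^{\eta Kr}$ each. Hence, pointwise,
$$\pi^k\ge e^{-2\eta Kr}p\ge(1-2\eta Kr)\,p,$$
and the same holds with $\pi^k$ and $p$ exchanged. Since $0\le q\le B$, every state $x$ satisfies
$$|q(x,\pi^k)-q(x,p)|\le2\eta KrB=\gamma/16.$$
So replacing $\pi^k$ by $p$ changes each of $G$ and $\widehat G$ by at most $\gamma/16$.

**Counting.** Apply (2) to $p_S$ for every $S$ on the list. Except with probability $Me^{-n\gamma^2/(8B^2)}\le\delta/H$, every $k\le K$ then satisfies
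$$G(\pi^k)\le\widehat G(\pi^k)+\gamma/2+\gamma/8.$$
Averaging over $k$ and applying Lemma C.1 gives $G(\bar\pi)\le3\gamma/8+\gamma/2+\gamma/8=\gamma$. ∎
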